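\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}[thm]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Av}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Ee}{\mathcal{E}}
\newcommand{\Ss}{\mathcal{S}}
\newcommand{\Kk}{\mathcal{K}}
\newcommand{\Tt}{\mathcal{T}}
\newcommand{\Vv}{\mathcal{V}}
\newcommand{\Rr}{\mathcal{R}}
\newcommand{\mm}{\mathfrak{m}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Per}{Per}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sd}{sd}

\title{Entropic Wasserstein Flows of Sets Have Surface Tension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
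\maketitle

\begin{abstract}
Entropic smoothing makes Wasserstein gradient flows cheap to compute, but it blurs them: a regularization $\gamma$ and a time step $\tau$ add a diffusion of strength $\gamma/(2\tau)$. The article that introduced this method also tested a non-convex variant, in which densities are constrained to be binary. We find the continuous limit of that variant when $\gamma/\tau\to\infty$. The blur becomes a surface tension. If $\gamma^{3/2}/\tau\to\lambda$, the scheme converges to the Hele-Shaw flow with surface tension $\lambda\sigma$, where $\sigma$ is a universal constant given by a Sinkhorn scaling problem on the half-line. For $\lambda=0$ one recovers congested crowd motion in the range $\tau\ll\gamma\ll\tau^{2/3}$. The result holds in every dimension $d\geq2$, in the continuum and on fine grids, with no assumption of energy convergence. Subsequences converge for all times to dissipative solutions. The whole sequence converges to the classical solution as long as this solution exists, has no cavity and, when $\lambda=0$, satisfies the Rayleigh--Taylor sign condition. The proof rests on an exact representation of entropic self-transport as a double-well energy, and on a nearly linear bound for its stress in terms of its energy excess.
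\end{abstract}

\section{Introduction}

\subsection{Entropic Flows of Sets}

\paragraph{The cost of smoothing.}
The JKO scheme \cite{JKO} approximates a Wasserstein gradient flow by a sequence of transport problems. Peyr\'e \cite{Peyre} proposed to add to each of them the entropy of the coupling, with a weight $\gamma$. A step can then be computed by repeated Gaussian convolutions. These computations become easier as $\gamma$ grows, while the density becomes more blurred. His article ends by asking how $\gamma$ should be tied to the time step $\tau$ for a continuous limit to exist.

\paragraph{Binary densities.}
The main example of \cite{Peyre} is the crowd model of \cite{Maury}, in which a density bounded by one moves down a potential $w$. In Section~4.5 of \cite{Peyre}, the bound is replaced by the requirement that the density take only its two extreme values. This is presented as an experiment, with no analysis. Such a density cannot be blurred, so the smoothing must act on it in another way. We show that it acts as a capillary force.

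\subsection{Previous Works}

\paragraph{Entropic JKO schemes.}
Convergence to the unregularized flow was proved in \cite{CDPS} when $\gamma|\log\gamma|=O(\tau^2)$. Baradat, Hraivoronska and Santambrogio \cite{BHS} showed, for a class of convex internal energies, that $\gamma/\tau\to\alpha<\infty$ adds $\frac\alpha2\Delta p$ to the equation. A rate is given in \cite{BC}. In this theory, consistency requires $\gamma=o(\tau)$. Hardion and Lavenant \cite{HL} keep $\gamma$ fixed and remove the bias from the cost, which leads to a different evolution. These works cover neither the binary constraint nor the biased scheme with $\gamma/\tau\to\infty$.

\paragraph{Self-transport.}
The splitting of the entropic cost into a non-negative Sinkhorn divergence and two self-transport terms is studied in \cite{Feydy}. Our formula \eqref{eq-phase} is a dual form of the variational formula for self-transport found there. The Hilbert space embedding behind it is the one used in \cite{LLMST,HL}. For smooth densities, the small $\gamma$ expansion of the cost involves the entropy at order $\gamma$ and the Fisher information at order $\gamma^2$, see \cite{CT}. For sets, the relevant order is $\gamma^{3/2}$.

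\paragraph{Surface tension.}
The Hele-Shaw flow is the Wasserstein gradient flow of the perimeter \cite{Otto}. Its JKO scheme is analyzed in \cite{CL}. The works closest to ours are those of Jacobs, Kim and M\'esz\'aros \cite{JKM} and of Kim, Mellet and Wu \cite{KMW}. They combine exact optimal transport with an explicit attractive energy, which in \cite{JKM} is the heat content of \cite{EO}. They identify the limit under the assumption that the approximate energies converge to the perimeter of the limit. Our scheme has no attractive term, its cost is not a squared distance, and we do not make that assumption. We borrow compactness and slicing from the theory of phase transitions \cite{Modica,AB}, the blow-up method from \cite{FM}, and relative energies for interfaces from \cite{FH,FHLS}.

\subsection{Contributions}

The main results are Theorems~\ref{thm-main} and~\ref{thm-global}, stated in Section~\ref{sec-flows}. They identify the limit of the binary scheme and its critical scale $\gamma\sim\tau^{2/3}$. Section~\ref{sec-phase} rewrites self-transport as a phase field energy and bounds the Sinkhorn divergence from below by a kinetic energy. Section~\ref{sec-tension} is the core of the article. It shows that the energy converges to the perimeter, and that an energy defect $D$ changes the limiting stress by only $O(D\log(1/D))$. A bound of order $\sqrt D$ would not suffice, whereas this one satisfies Osgood's uniqueness criterion. Section~\ref{sec-conv} uses it to prove that no defect appears.

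\subsection{Notations}

We work in $\R^d$, $d\ge2$, and set $\eps=\sqrt\gamma$. We denote by $K_s$ both the Gaussian density of covariance $s\gamma\,\mathrm{Id}$ and the convolution with it. The normalized Gibbs kernel is $K=K_1$, and $G=K_{1/2}$ is its square root. The symbols $\ip{\cdot}{\cdot}$ and $\|\cdot\|$ refer to $L^2$.

Let $\Kk$ be the set of densities $p:\R^d\to[0,1]$ with finite second moment and positive mass $m=\int p$. Masses always stay bounded. A density is \emph{binary} if it takes values in $\{0,1\}$. For a binary $\rho$ of finite perimeter $\Per(\rho)$, we write $|\nabla\rho|$ for the surface measure and $\nu$ for the outer normal. We refer to \cite{AFP} for standard facts about such sets. Finally, $\one_+$ is the indicator of $(0,\infty)$, and
\[
\omega(D)=D\bigl(1+\log(1+1/D)\bigr),\qquad\omega(0)=0 .
\]
This function is increasing and concave, and $\int_0^1 dD/\omega(D)=\infty$.

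\section{Binary Entropic JKO Flows}\label{sec-flows}

\subsection{Entropic Cost between Sets}

Let $c(x,y)=\frac12|x-y|^2$. The cost in \cite{Peyre} is twice as large, so the parameters $(\gamma,\tau)$ used there are twice ours. For $p,q\in\Kk$ of the same mass, with set of couplings $\Pi(p,q)$, put
\[
W_\gamma(p,q)=\min_{\pi\in\Pi(p,q)}\iint c\,\pi+\gamma\,\pi(\log\pi-1),\qquad
\Cc(p,q)=\min_{\pi\in\Pi(p,q)}\iint\pi\log\frac{\pi(x,y)}{K(x-y)p(x)q(y)} .
\]
If $p$ and $q$ are binary, then
\begin{equation}\label{eq-WC}
W_\gamma(p,q)=\gamma\,\Cc(p,q)-\gamma m\bigl(1+\tfrac d2\log(2\pi\gamma)\bigr).
\end{equation}
The self-transport energy and the Sinkhorn divergence are
\[
\Ee(p)=\tfrac12\Cc(p,p),\qquad \Ss(p,q)=\Cc(p,q)-\Ee(p)-\Ee(q).
\]

\subsection{JKO Stepping}

We fix a smooth potential $w$, bounded with all its derivatives. All limits are taken along a sequence of parameters such that
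\begin{equation}\label{eq-regime}
\gamma\to0,\qquad \gamma/\tau\to\infty,\qquad \lambda_\eps:=\gamma^{3/2}/\tau\to\lambda\in[0,\infty).
\end{equation}

\begin{defn}
A \emph{binary flow} is a sequence of binary densities $p_n\in\Kk$ of equal mass, such that $p_{n+1}$ solves
\begin{equation}\label{eq-step}
\min_{p\ \mathrm{binary}}\ W_\gamma(p,p_n)+\tau\int wp
\end{equation}
up to an error $o(\tau^2)$ that is uniform in $n$. We also allow the \emph{grid version}. There, all densities are indicators of unions of cells of a cubic grid of mesh $h=o(\tau^2/\eps)$, and $c$ and $w$ are evaluated at the centers of the cells. In both cases we set $p(t)=p_{\lfloor t/\tau\rfloor}$.
\end{defn}

Up to normalizations, the grid version is the non-convex problem of \cite{Peyre}, posed on an infinite grid. The next proposition is not needed for the convergence proof. It shows that the continuum step is in fact a convex problem.

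\begin{prop}\label{prop-convex}
Let $w$ be real analytic and let $q\in\Kk$ be binary with compact support. Among the densities of $\Kk$ with the mass of $q$, the convex functional $p\mapsto\gamma\Cc(p,q)+\tau\int wp$ has a unique minimizer. It is binary with compact support, and hence solves \eqref{eq-step} for $p_n=q$.
\end{prop}

\begin{proof}
Relative entropy is jointly convex and lower semicontinuous, and the cost controls second moments. This gives convexity and a minimizer $p$. Its optimal coupling has the form $e^{f(x)+g(y)}K(x-y)p(x)q(y)$ with $f\in L^1(p)$ and $g\in L^1(q)$, see \cite{Nutz}. The formula $e^{-f}=K(e^gq)$ extends $f$ to an analytic function that tends to $+\infty$ at infinity.

Let $p'$ be a competitor with $p'-p$ compactly supported, and put $p_s=p+s(p'-p)$. The measure $\tilde\pi_s=e^{f+g}Kp_sq$ has marginals $p_s$ and $(1+sk)q$, where $\int kq=0$ and $|k|\le Ce^g$. Let $\alpha$ be the restriction of $p$ to a large ball, normalized to unit mass. Then $\tilde\pi_s-s\,\alpha\otimes kq$ belongs to $\Pi(p_s,q)$ and has density $1+O(s)$ with respect to $\tilde\pi_s$. Hence $\Cc(p_s,q)\le\Cc(p,q)+s\int f(p'-p)+O(s^2)$, and so $\int(\gamma f+\tau w)(p'-p)\ge0$.

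The level sets of $\gamma f+\tau w$ are negligible, so $p$ is the indicator of one of its bounded sublevel sets. The average of two distinct minimizers would be a minimizer that is not binary, which proves uniqueness.
\end{proof}

\subsection{Limit Flows}

Proposition~\ref{prop-profile} constructs, for $\gamma=1$ and in dimension one, a function $A$ with $A\cdot KA=\one_+$ and $A(+\infty)=1$. The surface tension is
\[
\beta=\lambda\sigma,\qquad\text{where}\qquad\sigma=\int_0^\infty\log A(t)\,dt>0 .
\]
A \emph{classical solution} is a smooth family $(\Omega_t)_{t\in[0,T]}$ of smooth bounded open sets, with a pressure $P$, such that
\begin{equation}\label{eq-HS}
\Delta(P+w)=0\ \text{ in }\Omega_t,\qquad P=\beta H\ \text{ on }\partial\Omega_t,\qquad\text{normal velocity}=-\partial_\nu(P+w).
\end{equation}
Here $H=\dv\nu$ is the mean curvature. See \cite{ES} for the local theory of such problems. For $\beta=0$ and $P\geq0$, this is the crowd model of \cite{Maury} for a saturated crowd, see \cite{AKY}.

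\begin{thm}\label{thm-main}
Assume \eqref{eq-regime}. Let $(\Omega_t)_{t\in[0,T]}$ be a classical solution with $\beta=\lambda\sigma$, such that $\R^d\setminus\overline{\Omega}_0$ is connected. If $\lambda=0$, assume also that $P>0$ in $\Omega_t$ and $\nabla P\neq0$ on $\partial\Omega_t$ for all $t$. Let $p_0=\one_{\Omega_0}$ or, on a grid, let $p_0$ be the indicator of the cells centered in $\Omega_0$. Then every binary flow satisfies
\[
\sup_{t\in[0,T]}\|p(t)-\one_{\Omega_t}\|_{L^1}\longrightarrow0 .
\]
\end{thm}

By Hopf's lemma, the sign condition for $\lambda=0$ holds if $\Delta w>0$ on $\Omega_t$. Since $\sigma>0$, the exponent in the consistency condition $\gamma\ll\tau^{2/3}$ cannot be improved.

The second theorem needs no classical solution. When $\beta=0$, terms with a factor $\beta$ are understood to be zero.

\begin{thm}\label{thm-global}
Assume \eqref{eq-regime}, and consider binary flows with $p_0\to\rho_0$ in $L^1$ and $\frac\gamma\tau\Ee(p_0)\to\beta\Per(\rho_0)<\infty$. Along a subsequence, $p(t)\rightharpoonup\rho(t)$ weakly in $L^1$ for every $t\ge0$. If $\lambda>0$, the convergence is strong, and $\rho(t)$ is binary with bounded perimeter.

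The limit is a \emph{dissipative solution} in the following sense. It is weakly continuous, and $\partial_t\rho+\dv(\rho z)=0$ for some velocity $z$. There is a bounded measurable $D(t)\ge0$, with $D(0)=0$, such that $F=\beta\Per(\rho)+\int w\rho+D$ satisfies
\begin{multline}\label{eq-dissip}
F(t)+\frac12\int_0^t\!\!\int\rho|z|^2\le F(0)\\
+\int_0^t\Bigl[\int\rho\bigl(\tfrac12|B|^2+B\cdot\nabla w\bigr)-\beta\int\nu\cdot\nabla B\,\nu\,d|\nabla\rho|+C\|\nabla B\|_\infty\,\omega(D)\Bigr]
\end{multline}
for all $t$ and all smooth, compactly supported, divergence-free fields $B(t,x)$. The constant $C$ does not depend on $t$ or $B$.
\end{thm}

When $D=0$, minimizing over $B$ turns \eqref{eq-dissip} into an energy dissipation inequality in the sense of De Giorgi \cite{AGS}. Every set of finite measure and finite perimeter admits data $p_0$ as in the theorem, by Proposition~\ref{prop-recovery} and approximation by smooth sets.

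\section{A Phase Field Approach}\label{sec-phase}

\subsection{Reformulation as a Double-Well Energy}

Let $\theta=e^{-1/2}$. For $u\in\R$ and $p\in[0,1]$, define
\[
\Psi(u,p)=\tfrac12u^2-p\log(u/\theta),\qquad\Psi(u)=\min_{0\le p\le1}\Psi(u,p)=\Psi(u,\one_{u>\theta}),
\]
with $\Psi(u,0)=\frac12u^2$, and $\Psi(u,p)=+\infty$ if $u\le0<p$. Since $\log u\le u-1$,
\begin{equation}\label{eq-well}
2\Psi(u,p)\ge(1-p)u^2+p(u-1)^2=(u-p)^2+p(1-p).
\end{equation}
Thus $\Psi(u)$ is a locally Lipschitz potential with two wells, at $0$ and $1$. We introduce the non-negative densities
\[
j(v,p)=\tfrac12\bigl(G(v^2)-(Gv)^2\bigr)+\Psi(Gv,p),\qquad j(v)=\tfrac12\bigl(G(v^2)-(Gv)^2\bigr)+\Psi(Gv).
\]

\begin{prop}
For $p\in\Kk$,
\begin{equation}\label{eq-phase}
\Ee(p)=\min_{v\in L^2}\int j(v,p).
\end{equation}
The minimizer is $v_p=Ga_p$, where $a_p\ge0$ and $u_p=Ka_p$ satisfy $a_pu_p=p$. The coupling $\pi_p=a_p(x)K(x-y)a_p(y)$ is optimal for $\Cc(p,p)$. If $q\in\Kk$ has the same mass and $\varphi$ is bounded, then
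\begin{equation}\label{eq-dual}
\Ss(p,q)\ge\int\varphi\,(p-q)+m-\iint a_p(x)K(x-y)a_q(y)\,e^{\varphi(x)-\varphi(y)} .
\end{equation}
In particular, $\Ss(p,q)\ge\frac12\|v_p-v_q\|^2\geq0$.
\end{prop}

\begin{proof}
The functional $\int j(v,p)=\frac12\|v\|^2-\int p\log Gv-\frac m2$ is strongly convex, lower semicontinuous, and finite at a Gaussian. Its minimizer $v$ is non-negative, as one sees by comparing with $|v|$. Put $u=Gv>0$ and $a=p/u$. Non-negative variations give $v\ge Ga$. Varying $v$ by scalar multiples gives $\|v\|^2=m=\ip{Ga}{v}$. Hence $v=Ga$, and the minimum equals $I(p)=-\int p\log u$.

The coupling $\pi_p$ shows that $\Cc(p,p)\le2I(p)$. Let $\tilde\pi$ be the last integrand in \eqref{eq-dual}. Every $\pi\in\Pi(p,q)$ satisfies $\iint\pi\log(\pi/\tilde\pi)\ge m-\iint\tilde\pi$. This says that $\Cc(p,q)-I(p)-I(q)$ is at least the right-hand side of \eqref{eq-dual}. Taking $q=p$ and $\varphi=0$ gives $\Ee=I$.
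\end{proof}

We drop the index $p$ when no confusion is possible. We write $j=j(v,p)$, and split $a=a_1+a_2$ with $a_1=a\one_{u\ge1/2}\le2$. The \emph{stress} is
\[
\Theta_p=\tfrac\eps2\,\nabla v\otimes\nabla v .
\]

\begin{prop}\label{prop-bounds}
The integral of $a$ over any ball of radius $\eps$ is at most $C\eps^d$, so that $u,v\le C$. Moreover,
\begin{gather}
\eps^2|\nabla u|^2+(u-p)^2+(a_1-u)^2+a_2u\le Cj,\label{eq-point}\\
\eps^2|\nabla K_sa|^2\le C\,\bigl(\eps^{-d}e^{-|\cdot|/\eps}\bigr)*j\qquad\text{for }s\in\{\tfrac14,\tfrac12\},\label{eq-reg}
\end{gather}
and $\iint|x-y|^k\pi_p\le C_k\,m\,\eps^k$. The constants depend only on $d$ and $k$.
\end{prop}

\begin{proof}
By scaling, let $\eps=1$. If $Q$ is a unit ball and $0\le a'\le a$, then $u\geq C^{-1}\int_Qa'$ on $Q$, and so
\begin{equation}\label{eq-mass}
\Bigl(\int_Qa'\Bigr)^2\le C\int_Qa'u .
\end{equation}
The choice $a'=a$ gives the first claim. Applying the Cauchy--Schwarz inequality to $\nabla u(x)=\int\nabla G(x-y)(v(y)-u(x))\,dy$ bounds $|\nabla u|^2$. The other terms in \eqref{eq-point} are bounded by \eqref{eq-well}. Indeed, where $u\ge\frac12$ we have $|a_1-u|\le2p(1-p)+C|p-u|$, and where $u<\frac12$ we have $u^2\le2\Psi(u,p)$ and $a_2u=p\le8\Psi(u,p)$.

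For \eqref{eq-reg}, write $\nabla K_sa=K_s\nabla u+\nabla K_s(a_1-u)+\nabla K_sa_2$. Apply Jensen's inequality and \eqref{eq-point}, using \eqref{eq-mass} with $a'=a_2$ for the last term. Finally, $|x|^kK\le C_kK_2$ and $\ip{a}{K_2a}=\|Gv\|^2\le m$.
\end{proof}

Integrating \eqref{eq-reg} gives
\begin{equation}\label{eq-freq}
\int|\Theta_p|\le C\,\frac{\Ee(p)}\eps,\qquad\int|\eps\xi|^2e^{|\eps\xi|^2/4}|\hat v(\xi)|^2\,d\xi\le C\,\Ee(p).
\end{equation}

\subsection{First Variation}

\begin{prop}\label{prop-var}
If $B$ is smooth, compactly supported and divergence-free, then
\[
\frac1\gamma\iint B(x)\cdot(x-y)\,\pi_p=-\eps\int\nabla B:\Theta_p+O(\gamma).
\]
If $\varphi$ is Lipschitz, then $\int\varphi v^2=\int\varphi p+O(\eps)$. Both errors are uniform in $p$.
\end{prop}

\begin{proof}
Let $M$ be the symmetric part of $\nabla B$, and put $\zeta=x-y$ and $\bar x=(x+y)/2$. By symmetry of $\pi_p$, Taylor's formula and the moment bounds, the left-hand side is $\frac1{2\gamma}\iint\zeta\cdot M(\bar x)\zeta\,\pi_p+O(\gamma)$.

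Next, $G(s-x)G(s-y)=K(\zeta)K_{1/4}(s-\bar x)$. This gives the statement on $\varphi$. Since $\nabla G(x)=-2xG(x)/\gamma$, it also gives
\[
\gamma\int M:\nabla v\otimes\nabla v=\frac1\gamma\iint\pi_p\int K_{1/4}(s)\bigl[4\,s\cdot M(\bar x+s)s-\zeta\cdot M(\bar x+s)\zeta\bigr]ds .
\]
Expand $M$ around $\bar x$. The terms that are odd in $s$ vanish, and $\operatorname{tr}M=0$. What remains is $-\frac1\gamma\iint\zeta\cdot M(\bar x)\zeta\,\pi_p+O(\gamma)$.
\end{proof}

\subsection{Dissipation}

We call a real function $\psi$ \emph{band-limited} if $\hat\psi\in C_c^\infty$.

\begin{prop}\label{prop-metric}
Assume \eqref{eq-regime}. Let $p,q\in\Kk$ have equal masses, with $\Ee(q)\to0$. For band-limited $\psi$,
\[
\frac\gamma\tau\,\Ss(p,q)\ge\int\psi\,(p-q)-\frac\tau2\int|\nabla\psi|^2q-o(\tau).
\]
The error depends on $p,q$ only through the bound on $\Ee(q)$. It is uniform for $\psi$ in a bounded subset of a finite-dimensional space.
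\end{prop}

\begin{proof}
For $i=1,2$, write
\[
\iint a_p(x)K(x-y)a_q(y)(\psi(x)-\psi(y))^i=\ip{v_p}{T_iv_q}.
\]
In Fourier variables, $T_1$ moves the frequency $\xi$ to $\xi+k$, with weight $\hat\psi(k)$ and multiplier
\[
\frac{\hat K(\xi)-\hat K(\xi+k)}{\hat G(\xi)\hat G(\xi+k)}=O\bigl(\gamma(1+|\xi|)e^{\eps|\xi|}\bigr).
\]
Similarly, $T_2$ moves $\xi$ to $\xi+k+k'$, with weight $\hat\psi(k)\hat\psi(k')$ and multiplier
\[
\frac{\hat K(\xi)-\hat K(\xi+k)-\hat K(\xi+k')+\hat K(\xi+k+k')}{\hat G(\xi)\hat G(\xi+k+k')}=-\gamma\,k\cdot k'+O\bigl(\gamma^2(1+|\xi|^2)e^{\eps|\xi|}\bigr).
\]
Both estimates follow from Taylor's formula for $\hat K(\xi)=e^{-\gamma|\xi|^2/2}$, since $k$ and $k'$ are bounded. By \eqref{eq-freq},
\[
\|T_1v_q\|=o(\eps),\qquad\|T_2v_q-\gamma|\nabla\psi|^2v_q\|=o(\gamma).
\]

Apply \eqref{eq-dual} with $\varphi=\alpha\psi$, where $\alpha=\tau/\gamma\to0$. For $s=\varphi(x)-\varphi(y)$ we have $e^s\le1+s+\frac12(1+C\alpha)s^2$. Let $\delta=\|v_p-v_q\|$. Then $m-\ip{v_p}{v_q}=\delta^2/2$, and $\ip{v_q}{T_1v_q}=0$ by antisymmetry. With the second part of Proposition~\ref{prop-var}, we obtain
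\[
\Ss(p,q)\ge\alpha\int\psi(p-q)+\frac{\delta^2}2-o(\alpha\eps)\,\delta-\frac{\alpha^2\gamma}2\Bigl(\int|\nabla\psi|^2q+o(1)+C\delta\Bigr).
\]
The terms containing $\delta$ add up to at least $-o(\alpha^2\gamma)$. It remains to divide by $\alpha$.
\end{proof}

\section{Surface Tension}\label{sec-tension}

In Sections~\ref{sec-line} and~\ref{sec-flat} we take $\eps=1$.

\subsection{Scaling on the Half-Line}\label{sec-line}

In dimension one, let
\[
X=\one_++L^2(\R),\qquad J(f)=\int_\R j(f),\qquad\sigma=\inf_XJ .
\]
A subscript $b$ denotes translation, as in $V_b=V(\cdot-b)$.

\begin{prop}\label{prop-profile}
There is a bounded $A\ge0$ such that $V=GA$ and $U=KA$ have the following properties.
\begin{enumerate}
\item[(i)] $AU=\one_+$, $\{U>\theta\}=(0,\infty)$, and $U'>0$ on $(-\infty,0]$. The function $U-\one_+$ and all derivatives of $U$ decay exponentially.
\item[(ii)] $\sigma=J(V)=\frac12\|V'\|^2=\int_0^\infty\log A>0$.
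\item[(iii)] There is $\delta_0>0$ such that, if $f\in X$ and $J(f)<\sigma+\delta_0$, then for some $b$,
\[
\{Gf>\theta\}=(b,\infty),\qquad\|f-V_b\|^2\le2(J(f)-\sigma),\qquad\min(1,|t-b|)\le C|Gf(t)-\theta| .
\]
\end{enumerate}
\end{prop}

\begin{proof}
\emph{Existence.} Let $f_n$ be a minimizing sequence and $u_n=Gf_n$. Then $\|f_n-u_n\|$ is bounded, and $|u_n'|^2+\dist(u_n,\{0,1\})^2\le Cj(f_n)$. So $u_n$ is bounded, and a unit interval around a point where $\dist(u_n,\{0,1\})\ge\frac1{10}$ carries a fixed amount of energy. In particular $\sigma>0$.

Along a subsequence, these points form finitely many clusters of bounded diameter, whose mutual distances diverge. One cluster has $u_n$ near $0$ on its left and near $1$ on its right. Translate it to the origin, and let $f$ be a weak $L^2_{\rm loc}$ limit. Then $f\in X$, and $J(f)\le\sigma$ by lower semicontinuity on bounded intervals. Hence $f$ is a minimizer, and no energy is left for another cluster. Therefore $u_n\to u=Gf$ in $C^1_{\rm loc}$, and $|u_n-\one_+|<\frac1{10}$ outside a fixed interval.

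\emph{Shape.} Let $p=\one_{u>\theta}$. Then $f$ also minimizes $\int j(\cdot,p)$, so $f=Ga$ with $a=p/u$. By strong convexity,
\begin{equation}\label{eq-strong}
\int j(g,p)\ge\sigma+\tfrac12\|g-f\|^2\qquad\text{for all }g\in X .
\end{equation}
The function $\log_+(u/\theta)$ vanishes near $-\infty$. Its derivative at $s$ is $a(s)u'(s)=\int(y-s)a(s)K(s-y)a(y)\,dy$. By antisymmetry,
\[
\log_+\frac{u(t)}\theta=\iint_{s<t<y}(y-s)\,a(s)K(s-y)a(y)\,ds\,dy .
\]
This is positive whenever $t>\inf\{u>\theta\}$. Thus $\{u>\theta\}$ is a half-line. We translate it to $(0,\infty)$ and call the resulting functions $A,V,U$. The sign of $K'$ gives $U'>0$ on $(-\infty,0]$.

\emph{Decay.} The decay at $-\infty$ is Gaussian. Put $g=U-1$, which tends to $0$ at $+\infty$. We have $(1+K)g=Kr$, where $r=A-1+g$ is bounded and equals $g^2/U$ on $(0,\infty)$. The symbol $(1+e^{\xi^2/2})^{-1}$ of $(1+K)^{-1}K$ is analytic for $|\mathrm{Im}\,\xi|<\sqrt\pi$, so its kernel is $O(e^{-|t|})$. For $t_0$ large and $t\ge t_0$, it follows that
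\[
|g(t)|\le Ce^{-t}+\frac18\int_{t_0}^\infty e^{-|t-s|}|g(s)|\,ds .
\]
Iterating gives $|g(t)|\le Ce^{-t/2}$. The derivatives decay because $U-1=K(A-1)$.

\emph{Proof of (ii).} Replace $K$ by $K_s$ and $G$ by $K_{s/2}$. By scaling, the infimum becomes $\sigma\sqrt s$. So $\int j(V,\one_+)-\sigma\sqrt s$ is minimal at $s=1$. Its derivative there is $-\frac14\ip A{U''}-\frac\sigma2=\frac14\|V'\|^2-\frac\sigma2$, which must vanish. Next, $\int(G(V^2)-\one_+)=\int(V\cdot GA-A\cdot GV)=0$, because $G$ is even and $A,V$ have the same limits at $\pm\infty$. Hence $J(V)=-\int_0^\infty\log U$.

\emph{Proof of (iii).} The first step applies to every minimizing sequence, and by \eqref{eq-strong} all minimizers are translates of $V$. Since $U'(0)>0$, the set $\{Gf>\theta\}$ is a half-line $(b,\infty)$ when $\delta_0$ is small. Then $J(f)=\int j(f,\one_{(b,\infty)})$, and \eqref{eq-strong} gives the second claim. The third follows from $Gf(b)=\theta$ and $\|Gf-U_b\|_{C^1}\le C\sqrt{\delta_0}$.
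\end{proof}

We will use the functions $Z=tU'$ and $Y=\one_+Z/U^2=-tA'$. Applying the identity $tKg=K(tg)-(Kg)'$ to $g=A'$ gives
\begin{equation}\label{eq-Z}
U''=-Z-KY .
\end{equation}
For $t<0$ we have $|U'|\le Ce^{-t^2/2}\le C(1+|t|)U$. Consequently, for $R\ge1$,
\begin{equation}\label{eq-Zbound}
|Z|\le C\min(1,|t|),\qquad|Z|\le CR^2U+Ce^{-R^2/4}e^{-|t|}.
\end{equation}

\subsection{Nearly Flat Interfaces}\label{sec-flat}

We now work on the cylinder $(\R/L\mathbb Z)^{d-1}\times\R$, with points $(x',t)$. We write $\Av$ for the average over $x'$. Norms and inner products are taken in the variable $t$.

Let $a=a_1+a_2$, where $0\le a_1\le2$ and $a_2\ge0$. Assume that $a_1=\one_+(t)$ and $a_2=0$ for large $|t|$, and that $a$ has integral at most $C$ on unit balls. Put $v=Ga$ and $u=Ka$, and define
\begin{gather*}
D=\Av\int j(v)\,dt-\sigma,\qquad N=\Av\int|\nabla K_{1/4}a|^2dt,\\
r(x')=\int\Bigl(\Bigl|a_1-\frac{\one_{u>\theta}}u\Bigr||u-\theta|+a_2u\Bigr)dt .
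\end{gather*}
Thus $D$ is the energy excess, and $r$ measures the failure of the equation $au=\one_{u>\theta}$.

\begin{prop}\label{prop-cell}
We have $D\ge0$. For all $R\ge1$, with $C$ independent of $L$,
\[
\Bigl|\Av\int\tfrac12\nabla v\otimes\nabla v\,dt-\sigma\,e_d\otimes e_d\Bigr|\le CR^2(D+\Av r)+Ce^{-R^2/16}(1+N).
\]
\end{prop}

\begin{proof}
Call a quantity \emph{admissible} if it obeys this bound. Let $\mm$ be the spectral measure $|\xi|^{-2}|\widehat{\nabla v}|^2$, normalized so that $\Av\int\nabla v\otimes\nabla v\,dt=\int\xi\otimes\xi\,d\mm$. Then $N=\int|\xi|^2e^{|\xi|^2/4}d\mm$, so the tail
\begin{equation}\label{eq-tail}
R^2\int_{|\xi|>R}|\xi|^2e^{|\xi|^2/8}\,d\mm
\end{equation}
is admissible. Write $\xi=(\xi',\xi_d)$ and $\kappa=1-e^{-|\xi'|^2/2}$. For $|\xi|\le R$ we have $|\xi'|^2\le CR^2\kappa$.

\smallskip\emph{Step 1: slicing.} Let $n=e_d+se_i$, with $i<d$ and $|s|\le\frac12$. Convolve $a$ with the Gaussian of covariance $\mathrm{Id}-\frac12n\otimes n$, and restrict the result to the line $t\mapsto(x',0)+tn$. This gives a function $f^s\in X$ whose one-dimensional convolution $Gf^s$ is the restriction of $u$ to that line. The potential terms in $\Av J(f^s)$ and $\Av\int j(v)$ therefore agree. By Plancherel's formula,
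\begin{equation}\label{eq-slice}
\frac12\int\Bigl(1-e^{((\xi\cdot n)^2-|\xi|^2)/2}\Bigr)d\mm+\Av\bigl(J(f^s)-\sigma\bigr)=D .
\end{equation}
Take $s=0$ and write $f=f^0$. Both terms are then non-negative, so
\begin{equation}\label{eq-D}
\int\kappa\,d\mm\le2D,\qquad\Av(J(f)-\sigma)\le D .
\end{equation}
In particular $D\ge0$, and $\int|\xi'|^2d\mm$ is admissible.

Now take $s=\pm1/(2R^2)$. The integrand in \eqref{eq-slice} is $\kappa-(1-\kappa)(e^\eta-1)$, where $\eta=s\xi_i\xi_d+s^2\xi_i^2/2$. For $|\xi|\le R$ we have $|\eta|\le1$ and $\eta^2+s^2\xi_i^2\le C\kappa$, so the integrand equals $-s\xi_i\xi_d+O(\kappa)$. For $|\xi|>R$ it is $O(e^{|\xi|^2/8})$. Using $J(f^s)\ge\sigma$ for both signs of $s$, we find that $\int\xi_i\xi_d\,d\mm$ is admissible.

\smallskip\emph{Step 2: reduction of the normal component.} The difference $\int\xi_d^2\,d\mm-\Av\|f'\|^2=\int\xi_d^2\kappa\,d\mm$ is admissible. It remains to treat $\Av\|f'\|^2-2\sigma$.

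Call $x'$ \emph{good} if $J(f)<\sigma+\delta_0$, and write $\Av_g$ for the average of a quantity multiplied by the indicator of the good set. By \eqref{eq-D}, the bad set has proportion at most $CD$ and contributes at most $CD$ to $\Av J(f)$. The part of $\|f'\|^2$ at frequencies below $R$ is at most $CR^2J(f)$, and the average of the rest is bounded by \eqref{eq-tail}. So the contribution of the bad set is admissible.

For good $x'$, let $b=b(x')$ be given by Proposition~\ref{prop-profile}(iii), and put $\phi=f-V_b$. Then $\Av_g\|\phi\|^2\le2D$, and
\[
\|f'\|^2=2\sigma+2\ip{V_b'}{\phi'}+\|\phi'\|^2 .
\]
The same frequency splitting shows that $\Av_g\|\phi'\|^2$ is admissible, since the part of $\|V'\|^2$ above frequency $R$ is $O(e^{-R^2/4})$. The linear term is a priori only $O(\sqrt D)$, and we must show that it cancels.

Let $K^\perp$ be the convolution with the standard Gaussian in $x'$ alone. In one dimension, $\phi=G(K^\perp a-A_b)$ and $G\phi=u-U_b$. By \eqref{eq-Z},
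\[
\ip{V_b'}{\phi'}=-\ip{U_b''}{K^\perp a-A_b}=\ip{Z_b}{K^\perp a-A_b}+\ip{Y_b}{u-U_b}=\Lambda_0+\Lambda_1+\Lambda_2,
\]
where
\[
\Lambda_0=\ip{Z_b}{a_1-A_b}+\ip{Y_b}{u-U_b},\qquad\Lambda_1=\ip{Z_b}{K^\perp a_1-a_1},\qquad\Lambda_2=\ip{Z_b}{K^\perp a_2}.
\]

\smallskip\emph{Step 3: the term $\Lambda_0$.} Put $\alpha=a_1-\one_{t>b}/u$. Then $|\alpha|\le2$, and Proposition~\ref{prop-profile}(iii) gives $\int|\alpha|\min(1,|t-b|)\,dt\le Cr$. The terms linear in $u-U_b$ cancel:
\[
\Lambda_0=\ip{Z_b}\alpha+\int_b^\infty Z_b\,\frac{(u-U_b)^2}{u\,U_b^2}\,dt .
\]
By \eqref{eq-Zbound}, $|\Lambda_0|\le C(r+\|\phi\|^2)$, so $\Av_g\Lambda_0$ is admissible. We also record that
\begin{equation}\label{eq-alpha}
\|\alpha\|_{L^1}\le C(\sqrt r+r),\qquad\|a_1-A_b-\alpha\|\le C\|\phi\| .
\end{equation}

\smallskip\emph{Step 4: the term $\Lambda_1$.} Average over pairs $(x',\tilde x')$, where $x'$ is uniform and $\tilde x'-x'$ is a standard Gaussian. This law is symmetric. A tilde marks quantities evaluated at $\tilde x'$. Pairs with a bad member contribute $O(D)$ to $\Av_g\Lambda_1$, because $a_1$ is bounded and $Z\in L^1$. After symmetrization, each good pair contributes $-\frac12\ip{Z_b-Z_{\tilde b}}{a_1-\tilde a_1}$.

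Let $k=\min(1,|b-\tilde b|)$. The difference $Z_b-Z_{\tilde b}$ is $O(k)$ in $L^1\cap L^\infty$. Since $A$ has bounded variation, $\ip{Z_b-Z_{\tilde b}}{A_b-A_{\tilde b}}=O(k^2)$. By \eqref{eq-alpha}, the contribution of the pair is at most
\[
C\bigl(k^2+r+\tilde r+\|\phi\|^2+\|\tilde\phi\|^2\bigr)
\]
in absolute value. Moreover $k\le C\|V_b-V_{\tilde b}\|\le C(\|f-\tilde f\|+\|\phi\|+\|\tilde\phi\|)$. The average of $\|f-\tilde f\|^2$ is $2\int\kappa(1-\kappa)\,d\mm\le4D$. Hence $\Av_g\Lambda_1$ is admissible.

\smallskip\emph{Step 5: the term $\Lambda_2$.} By \eqref{eq-Zbound} and the bound on the local mass of $a$, it suffices to show that $\Av_g\ip{U_b}{K^\perp a_2}\le C(D+\Av r)$. With the $d$-dimensional kernel $G$, we have $\Av\|Ga_2\|^2=\Av\ip{a_2}{Ka_2}\le\Av r$. Replacing $U_b$ by $u$ therefore costs at most $(\Av_g\|\phi\|^2)^{1/2}(\Av r)^{1/2}$. Finally, by positivity,
\[
\Av_g\ip u{K^\perp a_2}\le\Av\ip u{a_2}+\Av\ip{K^\perp v-v}{Ga_2}\le\Av r+\Bigl(\int\kappa^2d\mm\Bigr)^{1/2}(\Av r)^{1/2}.
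\]
We conclude with \eqref{eq-D}.
\end{proof}

\subsection{Limits of the Energy and of the Stress}

\begin{prop}\label{prop-stress}
Let $p_\eps\in\Kk$ satisfy $\Ee(p_\eps)/\eps\to\bar E<\infty$ as $\eps\to0$. Then $(p_\eps)$ is precompact in $L^1_{\rm loc}$. If it converges to $\rho$, then $\rho$ is binary and $D:=\bar E-\sigma\Per(\rho)\ge0$. For every continuous, compactly supported matrix field $M$,
\[
\limsup_{\eps\to0}\Bigl|\int M:\Theta_{p_\eps}-\sigma\int\nu\cdot M\nu\,d|\nabla\rho|\Bigr|\le C\|M\|_\infty\,\omega(D),
\]
where $C$ depends only on $d$ and on an upper bound for $\bar E$.
\end{prop}

\begin{proof}
\emph{Compactness.} By \eqref{eq-well} and \eqref{eq-point}, $\int\eps|\nabla u|^2+\eps^{-1}\dist(u,\{0,1\})^2$ is bounded. So $u$ is precompact in $L^1_{\rm loc}$, and its limits are binary with finite perimeter \cite{Modica}. By \eqref{eq-point}, $p_\eps$ and $a_1$ have the same limit as $u$. Also $\|Ga_2\|^2\le\int a_2u\to0$, so $a_2\to0$ in $L^1_{\rm loc}$.

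Along a subsequence, $j/\eps$ and $\Theta_{p_\eps}$ converge to measures $\mu$ and $\Theta$, with $\mu(\R^d)\le\bar E$. By \eqref{eq-reg}, both $|\Theta|$ and any limit of $\eps|\nabla K_{1/4}a|^2$ are at most $C\mu$.

\emph{Blow-up.} Let $\mu_0$ and $\Theta_0$ be the densities of $\mu$ and $\Theta$ with respect to $|\nabla\rho|$. At $|\nabla\rho|$-almost every point, the blow-ups of $\rho$ converge to a half-space, which we write as $\{t>0\}$. The blow-ups of $\mu$ and $\Theta$ converge to $\mu_0$ and $\Theta_0$ times the area measure of $\{t=0\}$.

Fix such a point, take a diagonal sequence, and rescale so that $\eps=1$. We obtain lengths $L\to\infty$ with $\int_{[-L,L]^d}(|a_1-\one_+|+a_2)=o(L^d)$ and with the following property. For each fixed $\delta>0$, uniformly in $\ell\in[\delta L,2\delta L]$, the box $Q=[-\frac L2,\frac L2]^{d-1}\times[-\ell,\ell]$ satisfies
\begin{gather*}
L^{1-d}\int_Qj\to\mu_0,\qquad L^{1-d}\int_Q\tfrac12\nabla v\otimes\nabla v\to\Theta_0,\\
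\limsup L^{1-d}\int_Q|\nabla K_{1/4}a|^2\le C\mu_0 .
\end{gather*}
Average over $\ell$ and let $\delta\to0$ slowly. This gives $\ell$ with $1\ll\ell\ll L$ for which these limits persist, and
\begin{equation}\label{eq-cut}
\int_{|x'|_\infty\le L/2}\bigl(|a_1-\one_+|+a_2\bigr)e^{-||t|-\ell|}\,dx=o(L^{d-1}).
\end{equation}

\emph{Periodization.} Keep $(a_1,a_2)$ in $Q$, replace it by $(\one_+,0)$ for $|t|>\ell$, and extend it periodically in $x'$. We apply Proposition~\ref{prop-cell} to this new pair. Each integrand in that proposition is a locally Lipschitz function of bounded Gaussian convolutions, possibly convolved once more or multiplied by $a_2$. It vanishes in the pure phases. Since local masses are bounded, its integral over the cylinder differs from the original integral over $Q$ by $O(L^{d-2}\ell)+o(L^{d-1})$. The first error comes from the lateral faces. The second comes from the top and bottom faces, by \eqref{eq-cut}.

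For the original functions, $au=p$ and $j(v,p)-j(v)=|p-\one_{u>\theta}|\,|\log(u/\theta)|$. Since $\frac12<\theta$ and $u\leq C$, this difference controls the integrand of $r$. In Proposition~\ref{prop-cell}, we therefore have $D+C^{-1}\Av r\le\mu_0-\sigma+o(1)$. It follows that $\mu_0\ge\sigma$, and that
\[
|\Theta_0-\sigma\,\nu\otimes\nu|\le CR^2(\mu_0-\sigma)+Ce^{-R^2/16}\mu_0 .
\]

\emph{Conclusion.} Integrate against $|\nabla\rho|$, and use $|\Theta|\le C\mu$ on the singular part. With $D$ as in the statement, this gives $D\geq0$ and
\[
\bigl|\Theta-\sigma\,\nu\otimes\nu\,|\nabla\rho|\bigr|(\R^d)\le CR^2D+C\bar Ee^{-R^2/16}.
\]
Choose $R^2=1+16\log(1+1/D)$, or let $R\to\infty$ if $D=0$.
\end{proof}

\begin{prop}\label{prop-recovery}
Let $\Omega$ be smooth and bounded. Let $p=\one_\Omega$, or let $p$ be the indicator of the cells centered in $\Omega$ for a mesh $h=o(\eps)$. Then $\Ee(p)/\eps\to\sigma\Per(\one_\Omega)$.
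\end{prop}

\begin{proof}
Only the upper bound remains to be proved. Let $V^k$ equal $V$ on $[-k,k]$ and $\one_+$ elsewhere. In \eqref{eq-phase}, use $v=V^k(-\sd/\eps)$, where $\sd$ is the signed distance to $\partial\Omega$, positive outside. Within distance $\eps$ of $\Omega$, the function $Gv$ is bounded above and away from zero. So replacing $p$ by $\one_\Omega$ costs $O(h)$, and $j(v,\one_\Omega)\le C_ke^{-|\sd|/\eps}$. At the point $y-\eps t\nu(y)$, with $y\in\partial\Omega$, this density tends to the one-dimensional density $j(V^k,\one_+)(t)$. By dominated convergence, $\limsup\Ee(p)/\eps\le\Per(\one_\Omega)\int j(V^k,\one_+)$. The last integral tends to $\sigma$ as $k\to\infty$.
\end{proof}

\section{Convergence of the Flow}\label{sec-conv}

\subsection{A Single Step}

Let $F_\eps(p)=\frac\gamma\tau\Ee(p)+\int wp=\lambda_\eps\Ee(p)/\eps+\int wp$.

\begin{prop}\label{prop-step}
Let $B$ be smooth, compactly supported and divergence-free. A binary flow satisfies
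\begin{multline*}
F_\eps(p_{n+1})-F_\eps(p_n)+\frac\gamma\tau\Ss(p_{n+1},p_n)\\
\le\tau\Bigl[\int p_n\bigl(\tfrac12|B|^2+B\cdot\nabla w\bigr)-\lambda_\eps\int\nabla B:\Theta_{p_n}\Bigr]+o(\tau),
\end{multline*}
uniformly in $n$ and for $B$ bounded in $C^3$.
\end{prop}

\begin{proof}
Let $q=p_n$, and let $\Phi$ be the flow of $B$ at time $\tau$. It preserves volume. So $\Phi_\#q$ is binary, and the coupling $(\Phi,\mathrm{Id})_\#\pi_q$ has the same entropy as $\pi_q$. By \eqref{eq-WC} and \eqref{eq-step},
\begin{multline}\label{eq-compare}
\gamma\Cc(p_{n+1},q)+\tau\int wp_{n+1}\\
\le2\gamma\Ee(q)+\iint\bigl(c(\Phi x,y)-c(x,y)\bigr)\pi_q+\tau\int(w\circ\Phi)\,q+o(\tau^2).
\end{multline}

This also holds on a grid. Let $Q_i$ range over the cells of $q$, and $Q_k$ over all cells. The matrix $h^{-d}|\Phi(Q_i)\cap Q_k|$ has row sums one and column sums at most one. By Hall's marriage theorem, there is an injective map $\Phi^h$ that translates the cells of $q$ onto cells and satisfies $|\Phi^h-\Phi|\le Ch$. Using $\Phi^h$ in place of $\Phi$, with $c$ and $w$ evaluated at centers, changes the right-hand side by $O(h(\eps+\tau+h))=o(\tau^2)$. On the left-hand side, the optimal grid coupling is constant on products of cells. Returning to the exact $c$ and $w$ therefore costs $O(h^2+\tau h)=o(\tau^2)$.

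Now $c(\Phi x,y)-c(x,y)=(\Phi x-x)\cdot(x-y)+\frac12|\Phi x-x|^2$, and $\Phi-\mathrm{Id}=\tau B+O(\tau^2)$ in $C^1$. By symmetry of $\pi_q$, the remainder contributes $O(\tau^2\gamma)$ to the integral of the first term. By Proposition~\ref{prop-var}, the double integral in \eqref{eq-compare} equals
\[
-\tau^2\lambda_\eps\int\nabla B:\Theta_q+\frac{\tau^2}2\int|B|^2q+O(\tau\gamma^2+\tau^2\gamma+\tau^3).
\]
The error is $o(\tau^2)$, since $\gamma^2=\lambda_\eps\eps\tau$. Expand $w\circ\Phi$, insert the definition of $\Ss$, and divide by $\tau$.
\end{proof}

\subsection{Dissipative Limits}

\begin{proof}[Proof of Theorem~\ref{thm-global}]
Take $B=0$ in Proposition~\ref{prop-step}. On bounded time intervals, $F_\eps(p(t))$ is non-increasing up to $o(1)$, and
\[
\Sigma_\eps(t)=\sum_{n<\lfloor t/\tau\rfloor}\frac\gamma\tau\,\Ss(p_{n+1},p_n)\le C,\qquad\Ee(p_n)\le C\frac\tau\gamma\to0 .
\]
By Helly's theorem, $F_\eps(p(t))\to F(t)$ for all $t$ along a subsequence.

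Let $\psi$ be band-limited and $k>0$. Summing Proposition~\ref{prop-metric} for $\pm k\psi$ gives
\[
\Bigl|\int\psi\,(p(t)-p(s))\Bigr|\le\frac Ck+C_\psi k|t-s|+o(1).
\]
By the Arzel\`a--Ascoli theorem and density, there is a weakly continuous $\rho$ such that, along a further subsequence,
\begin{equation}\label{eq-unif}
\int\psi\,p(t)\to\int\psi\,\rho(t)\quad\text{locally uniformly in }t,\text{ for all }\psi\in L^1 .
\end{equation}

Next, let $\psi$ be a finite sum of products of functions in $C_c^\infty(0,t)$ with band-limited functions. Proposition~\ref{prop-metric} and summation by parts give
\[
-\iint\rho\,\bigl(\partial_t\psi+\tfrac12|\nabla\psi|^2\bigr)\le\liminf\Sigma_\eps(t).
\]
By density this holds for all $\psi\in C_c^\infty((0,t)\times\R^d)$. The Riesz representation theorem gives a field $z$, in the $L^2(\rho)$ closure of gradients, with $\partial_t\rho+\dv(\rho z)=0$. Taking the supremum over $\psi$ yields $\frac12\int_0^t\!\int\rho|z|^2\le\liminf\Sigma_\eps(t)$. The flux $\rho z$ is integrable, so $\rho$ has constant mass. No mass is lost in the limit, and hence $p(t)\rightharpoonup\rho(t)$ weakly in $L^1$.

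It follows that $\lambda_\eps\Ee(p(t))/\eps\to F(t)-\int w\rho(t)$. Define $D=F-\int w\rho-\beta\Per(\rho)$. If $\lambda>0$, Proposition~\ref{prop-stress} applies at each time. It gives strong convergence, $D\ge0$, and
\[
\limsup\Bigl(-\lambda_\eps\int\nabla B:\Theta_{p(t)}\Bigr)\le-\beta\int\nu\cdot\nabla B\,\nu\,d|\nabla\rho|+C\|\nabla B\|_\infty\,\omega(D).
\]
If $\lambda=0$, the same inequality follows from \eqref{eq-freq}. Sum Proposition~\ref{prop-step} with the fields $B(n\tau,\cdot)$. The stress terms are uniformly bounded by \eqref{eq-freq}, so Fatou's lemma gives \eqref{eq-dissip}.
\end{proof}

\subsection{Identification with the Classical Solution}\label{sec-ws}

\begin{proof}[Proof of Theorem~\ref{thm-main}]
By Proposition~\ref{prop-recovery}, Theorem~\ref{thm-global} applies. Let $\rho$ be any of its limits, and let $\chi(t)=\one_{\Omega_t}$. It suffices to prove that $\rho=\chi$. Indeed, $\|p-\chi\|_{L^1}=\int p+\int\chi-2\int p\chi$. This then tends to zero uniformly in $t$ by \eqref{eq-unif}, because $\{\chi(t)\}$ is compact in $L^1$.

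\smallskip\emph{Step 1: extensions.} Extend $P$ smoothly to $[0,T]\times\R^d$, so that it is constant outside a ball. If $\beta=0$, choose the extension negative outside $\overline\Omega_t$. Put $\Pi=P+w$.

The field $-\nabla\Pi$ on $\Omega_t$ has a divergence-free, compactly supported extension $B$ of class $C^4$. To see this, take any smooth extension supported in a large ball. Its divergence vanishes on $\Omega_t$ and has mean zero on the rest of the ball, which is a connected smooth domain. On such a domain, Bogovskii's operator is a bounded right inverse of the divergence, from mean-zero functions in $W_0^{k,2}$ to $W_0^{k+1,2}$ \cite[Section III.3]{Galdi}. We use it with $k$ large to remove the divergence, after transporting the problem to a fixed domain by the Piola transform. By mollification, $B$ is allowed in \eqref{eq-dissip}.

\smallskip\emph{Step 2: relative energy.} Let $\sd$ be the signed distance to $\partial\Omega_t$, positive outside. Define
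\begin{gather*}
I_t(\rho)=\beta\Per(\rho)-\int\rho P,\qquad L_t(\rho)=-\beta\int\nu\cdot\nabla B\,\nu\,d|\nabla\rho|-\int\rho\,(\partial_t+B\cdot\nabla)P,\\
\Rr=D+I_t(\rho)-I_t(\chi),\qquad\Vv=\int|\rho-\chi|\min(1,|\sd|).
\end{gather*}
The functional $L_t$ is the time derivative of $I_t$ along the flow of $B$. In particular $\frac d{dt}I_t(\chi)=L_t(\chi)$. We have $\Rr=F-\int\rho\Pi-I_t(\chi)$ and $\Rr(0)=0$. Subtract from \eqref{eq-dissip} the continuity equation tested with $\Pi$, and complete the squares. This gives
\begin{equation}\label{eq-rel}
\Rr(t)+\frac12\int_0^t\!\!\int\rho|z+\nabla\Pi|^2\le\int_0^t\Bigl[L(\rho)-L(\chi)+\frac12\int\rho|B+\nabla\Pi|^2+C\omega(D)\Bigr].
\end{equation}
Since $B+\nabla\Pi$ vanishes on $\Omega_t$, we have $\int\rho|B+\nabla\Pi|^2\le C\Vv$.

\smallskip\emph{Step 3: the case $\beta=0$.} The sign condition gives $\Rr=D+\int|\rho-\chi||P|\ge D+C^{-1}\Vv$. The pressure vanishes on the moving boundary, and so does $(\partial_t+B\cdot\nabla)P$. Hence $|L(\rho)-L(\chi)|\le C\Vv$. Then \eqref{eq-rel} gives $\Rr(t)\le C\int_0^t\omega(\Rr)$. By Osgood's lemma $\Rr=0$, and so $\rho=\chi$.

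\smallskip\emph{Step 4: the case $\beta>0$.} Let $n=\zeta(\sd)\nabla\sd$. Here $\zeta$ is smooth, even and supported in a small interval, with $\zeta(0)=1$ and $0\le\zeta(s)\le1-\min(1,s^2)$. Define the tilt excess
\[
\Tt=\int(1-n\cdot\nu)\,d|\nabla\rho|=\Per(\rho)-\int\rho\dv n .
\]
It vanishes for $\chi$. Since $\beta\dv n=P$ on $\partial\Omega_t$,
\begin{equation}\label{eq-coer}
\Rr\ge D+\beta\Tt-C\Vv .
\end{equation}

Let $M$ be the symmetric part of $\nabla B$, and put $\Xi=(n\cdot Mn)n-2Mn$. Since $|\nu-n|^2\le2(1-n\cdot\nu)$, we have $-\nu\cdot M\nu=\Xi\cdot\nu+O(1-n\cdot\nu)$. For every set of finite measure and perimeter, therefore,
\[
L(\rho)-L(\chi)=\int(\rho-\chi)\,g+O(\Tt),\qquad g=\beta\dv\Xi-(\partial_t+B\cdot\nabla)P .
\]
We claim that $g=0$ on $\partial\Omega_t$. Let $\Omega^\alpha$ be a smooth variation of $\Omega_t$, and let $\Phi_s$ be the flow of $B$ from time $t$ to time $t+s$. The boundary condition in \eqref{eq-HS} says that $\Phi_s(\Omega_t)=\Omega_{t+s}$ is a critical point of $I_{t+s}$. So $\partial_\alpha I_{t+s}(\Phi_s\Omega^\alpha)|_{\alpha=0}=0$ for all $s$. Differentiating in $s$ gives $\partial_\alpha L_t(\Omega^\alpha)|_{\alpha=0}=0$. The tilt excess of $\Omega^\alpha$ is $O(\alpha^2)$, which proves the claim. Hence
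\begin{equation}\label{eq-L}
|L(\rho)-L(\chi)|\le C(\Tt+\Vv).
\end{equation}

To compensate for the negative term in \eqref{eq-coer}, we add a weak norm. The difference $f=\rho-\chi$ solves $\partial_tf+\dv(fB)=-\dv(\rho(z-B))$. Test this equation with $(1-\Delta)^{-1}f$, and integrate by parts in the transport term. We obtain
\begin{equation}\label{eq-H}
\frac d{dt}\|f\|_{H^{-1}}^2\le C\|f\|_{H^{-1}}^2+2\|f\|_{H^{-1}}\Bigl[\Bigl(\int\rho|z+\nabla\Pi|^2\Bigr)^{1/2}+C\sqrt\Vv\Bigr].
\end{equation}
By \eqref{eq-coer} and Proposition~\ref{prop-interp}, there is a constant $C_0$ such that
\[
\mathcal G:=\Rr+C_0\|f\|^2_{H^{-1}}\ge C^{-1}\bigl(D+\Tt+\Vv+\|f\|^2_{H^{-1}}\bigr).
\]
Combine \eqref{eq-rel}, \eqref{eq-L} and \eqref{eq-H}, and absorb the term containing $z$ by Young's inequality. This gives $\mathcal G(t)\le C\int_0^t\omega(\mathcal G)$. By Osgood's lemma $\mathcal G=0$. Thus $\rho=\chi$ and $D=0$.
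\end{proof}

\section*{Discussion and Conclusion}

For diffuse densities, entropic smoothing adds a diffusion of size $\gamma/\tau$. For sets, it adds a surface tension $\sigma\gamma^{3/2}/\tau$. The binary scheme is therefore consistent for saturated crowds at values of $\gamma$ far above the time step. At the scale $\gamma\sim\tau^{2/3}$ it approximates a third-order geometric flow, although no perimeter or curvature appears in its definition. In the continuum and for analytic potentials, each step is a convex problem. The proof also gives $D=0$, so the convergence of the energies is a conclusion on the lifespan of the classical solution.

The results have limitations. They concern minimizers of the steps, and we do not show that the non-convex Dykstra iterations of \cite{Peyre} find them. Proposition~\ref{prop-convex} suggests solving the convex problem instead. We prove no rate, and we have not tried to optimize the mesh condition. Cavities are excluded from Theorem~\ref{thm-main} because divergence-free test fields cannot change their volume. After a singularity we obtain only a dissipative solution, whose defect may be positive.

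\appendix
\section{An Interpolation Inequality}

We use the notation of Section~\ref{sec-ws}. All constants are uniform in $t\in[0,T]$.

\begin{prop}\label{prop-interp}
For each $\delta>0$ there is $C_\delta$ with the following property. If $\rho$ is binary, has finite perimeter and has the same mass as $\chi$, then $f=\rho-\chi$ satisfies
\[
\Vv\le\delta\,\Tt+C_\delta\|f\|_{H^{-1}}^2 .
\]
\end{prop}

\begin{proof}
We use small parameters $r,\ell,\eta$, to be chosen in this order. We have $\|f\|_{L^1}=-2\int f\chi$. If this is at least $\eta$, approximating $\chi$ in $L^1$ by a smooth function bounds $\|f\|_{H^{-1}}$ from below. The claim then holds because $\Vv$ is bounded. So assume that $\|f\|_{L^1}<\eta$.

\emph{Away from the boundary.} On $\{|\sd|>r\}$ we have $1-n\cdot\nu\ge r^2$. For small $\eta$, the relative isoperimetric inequality in each component of this set gives $\int_{|\sd|>r}|f|\le C_r\eta^{1/d}\Tt$.

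\emph{Near the boundary.} Use normal coordinates $(y,s)\in\Gamma\times(-r,r)$, where $\Gamma=\partial\Omega_t$. Let $\zeta_1\in C_c^\infty(-1,1)$ take values in $[0,1]$ and equal one on $[-\frac12,\frac12]$. Define the height $g(y)=\int f(y,s)\zeta_1(s/r)\,ds$, so that $|g|\le1$.

If $\rho(y,\cdot)$ jumps upward somewhere, then $n\cdot\nu\le0$ at the jump. Such $y$ form a set of measure at most $C\Tt$, and they contribute at most $Cr^2\Tt$ to $\Vv$. For almost every other $y$, we have $\rho(y,s)=\one_{s<k}$ on $(-r,r)$ with $|k|\le r$. Then $\int_{-r}^r|f||s|\,ds=k^2/2\le2g(y)^2$. Therefore
\begin{equation}\label{eq-V}
\Vv\le C\|g\|^2+\bigl(Cr^2+C_r\eta^{1/d}\bigr)\Tt .
\end{equation}

\emph{The height.} Let $Y$ be a smooth tangent field on $\Gamma$, and extend $|Y|$ constantly along normals. On a tubular neighborhood containing the support of $n$,
\[
\int|Y|^2d|\nabla\rho|\le\|Y\|_\infty^2\Tt+\int\rho\,|Y|^2\dv n\le\|Y\|_\infty^2\Tt+C\|Y\|^2 .
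\]
The part of $\nu$ tangent to the level sets of $\sd$ has squared norm at most $2(1-n\cdot\nu)$. The divergence theorem and the Cauchy--Schwarz inequality then give
\[
\Bigl|\int_\Gamma g\dv_\Gamma Y\Bigr|\le C\sqrt\Tt\,\|Y\|+C\,\Tt\,\|Y\|_\infty .
\]
Take $Y=\int_0^{\ell^2}\nabla e^{s\Delta_\Gamma}g\,ds$. Then $\dv_\Gamma Y=e^{\ell^2\Delta_\Gamma}g-g$, and $\|Y\|_{L^q}\le C\ell\|g\|_{L^q}$ for $q=2,\infty$. Moreover, $\ip g{e^{\ell^2\Delta_\Gamma}g}$ is the integral of $f$ against a function whose $H^1(\R^d)$ norm is at most $C_{r,\ell}\|g\|$. By Young's inequality,
\[
\|g\|^2\le C\ell\,\Tt+C_{r,\ell}\|f\|^2_{H^{-1}} .
\]
Insert this in \eqref{eq-V}, and choose $r$, $\ell$ and $\eta$ small.
\end{proof}

\end{document}
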